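# Which End First, and How Much Faster? A Phase Diagram for Sequence-Level On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

*On-policy distillation (OPD)* fits a student model to a teacher on outputs sampled from the student. Strauss, Fowl, and Razin (2026) showed that sequence-level OPD, unlike token-level OPD, has a *future agreement bias*. They argued that this bias causes late token positions to be learned first, and gave a task with outputs of length $L$ on which it yields a speedup of order $L\ln L$. We determine how far these findings extend for a tabular student trained by gradient flow, when the teacher emits $L$ independent bits with minority probability $\delta$. There are three phases. For $\delta>1/5$, learning runs front to back, and the student first acquires the teacher at an explicit *lower temperature*. For $\delta<1/5$, the student collapses to greedy decoding in polynomial time and then recovers from back to front. The recovered positions match the teacher exactly when $\delta\le\delta_c\approx0.132$. For $\delta\ge\delta_c$, sequence-level OPD reaches every intermediate per-token loss *exponentially faster* than the standard token-level objectives. For $\delta\ge1/5$, a matching lower bound shows that no method that updates only visited prefixes has a better exponent.

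## 1 Introduction

*On-policy distillation (OPD)* transfers the behavior of a teacher language model to a student by having the teacher grade the student's own samples (Agarwal et al., 2024; Gu et al., 2024). *Token-level* OPD compares the two next-token distributions at each sampled prefix. *Sequence-level* OPD minimizes the reverse KL divergence between the distributions of whole outputs.

Strauss et al. (2026) isolated the difference between the two: the sequence-level gradient rewards a token when the student and teacher agree on what follows it. They built a binary tree on which this *future agreement bias* delays learning exponentially. They also made two further claims. First, the bias tends to make token positions be learned in reverse order, which they support by a heuristic and by experiments. Second, the bias can help. On a variant of their tree, sequence-level OPD succeeds in one step, whereas token-level OPD needs a number of steps of order between $\ln L$ and $L\ln L$.

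These claims leave open when the reverse order really occurs and how large the advantage can be. Moreover, both trees contain a branch on which the student and teacher agree from the outset, so they do not show what happens when no token is favored initially.

We answer these questions for a teacher with independent tokens. There is then no future agreement bias at initialization, and training creates one. A prefix that is visited more is learned sooner, so it agrees better with the teacher and is visited still more. We solve the resulting dynamics to leading order at every exponential time scale.

### 1.1 Main Contributions

**Learning order: three phases (Section 3).** The order depends on how the initial per-token loss compares with two entropies of the teacher. Below the min-entropy, the student learns a sharpened teacher from front to back. Above the Shannon entropy, it becomes greedy and then matches the teacher from back to front, which proves the reverse order in this regime. Between the two, it proceeds from back to front but first learns a sharpened teacher.

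**Efficiency: an exponential advantage and its limit (Section 4).** We compute the exponent of the time needed to reach any given loss. Sequence-level OPD can achieve in time $L^2$ a loss for which token-level OPD needs time $e^{\Omega(L)}$, under forward KL (FKL), reverse KL (RKL), and Jensen–Shannon (JS) alike. We also prove a lower bound that does not depend on the objective. For $\delta\ge1/5$, sequence-level OPD meets it to within an additive $O(\ln L)$ in the loss.

## 2 Preliminaries

**Notation.** Outputs are sequences $y\in\{\mathtt A,\mathtt B\}^L$, and the prompt is omitted. For a prefix $c$, we write $\pi(c)$ for its probability under the student, and call $L-|c|$ its *height*. We use $H(r)$ and $\mathrm{kl}(r\|r')$ for binary entropy and KL divergence in nats, and $z_+:=\max\{z,0\}$.

**Teacher and student.** The teacher $\pi_{\mathrm T}$ emits $\mathtt B$ with probability $\delta\in(0,1/2)$ after every prefix. This is the teacher in the left subtree of Strauss et al. (2026), with $\delta$ fixed as $L\to\infty$. As in that work, the student is tabular and initially uniform. Its parameters $\theta$ are two logits per prefix. We denote by $\rho_c$ the logit of $\mathtt A$ minus the logit of $\mathtt B$ at $c$, and set $p_c:=\pi(\mathtt A|c)$ and $r_c:=\pi(\mathtt B|c)$.

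**OPD objectives.** The student follows the gradient flow $\dot\theta=-\nabla\mathcal L$ of one of

$$
\mathcal L_{\mathrm{seq}}=\mathrm{KL}(\pi\,\|\,\pi_{\mathrm T}),\qquad
\mathcal L_{\mathrm{tok}}=\sum_{|c|<L}\mathrm{sg}[\pi(c)]\;\mathrm{Div}\big(\pi_{\mathrm T}(\cdot|c)\,\|\,\pi(\cdot|c)\big).
$$

Here $\mathrm{sg}$ stops the gradient, and $\mathrm{Div}$ is FKL, RKL, or JS. The student at time $t$ is $\pi_t$. Under every objective, *the loss* means $\mathcal L_{\mathrm{seq}}$.

**Gain.** The initial loss is $\mu L$, where $\mu:=\mathrm{kl}(\tfrac12\|\delta)$. The min-entropy of a teacher token is $H_\infty:=-\ln(1-\delta)$. Define

$$
\ell:=\ln\frac{1-\delta}{\delta},\qquad a:=\mu-H_\infty=\frac\ell2-\ln2,\qquad
\gamma(r):=\mu-\mathrm{kl}(r\|\delta)=H(r)+a-\ell r .
$$

Let $K_c$ be the KL divergence of the student's continuation distribution after $c$ from the teacher's. The *gain* at $c$ is $G_c:=\mu(L-|c|)-K_c$. It vanishes at initialization and at leaves, and the chain rule gives

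$$
G_c=\gamma(r_c)+p_cG_{c\mathtt A}+r_cG_{c\mathtt B}. \tag{1}
$$

With $G:=G_\emptyset$, the loss is $\mu L-G$.

**Profiles.** For $x>0$, the student has *profile* $f:[0,1]\to[0,\frac12]$ *at scale* $x$ if, at time $t=e^{xL}$,

$$
\frac1L\sum_{l=1}^L\mathbb E_{y\sim\pi_t}\big|\pi_t(\mathtt B|y_{<l})-f(l/L)\big|\to0\qquad\text{as }L\to\infty .
$$

The values $\frac12$, $\delta$, and $0$ mark positions that are untrained, matched to the teacher, and greedy, respectively. By (1) and the uniform continuity of $\gamma$, a profile determines the gain: $G/L\to\int_0^1\gamma(f(z))\,dz$.

## 3 Learning Order: The Three Phases of Sequence-Level OPD

We first describe the feedback that drives sequence-level OPD (Section 3.1), and then determine its profile at every scale (Section 3.2).

### 3.1 Training Creates a Future Agreement Bias

Define the *clock* of a prefix by $\tau_c(t):=\int_0^t\pi_{t'}(c)\,dt'$. Let $g_h(t)$ be the gain of sequence-level OPD at time $t$ when outputs have length $h$.

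**Lemma 1** (proof in Appendix A.1). *Under sequence-level OPD, every prefix $c$ of height $h\ge1$ satisfies*

$$
\dot\rho_c=2\pi(c)\,p_cr_c\,D_c,\qquad D_c:=\ell+G_{c\mathtt A}-G_{c\mathtt B}-\rho_c. \tag{2}
$$

*At time $t$, the subtree below $c$ is a copy of the length-$h$ student at time $\tau_c(t)$. In particular, $G_c(t)=g_h(\tau_c(t))$, and this is non-decreasing in $t$. Moreover, $p_c\ge\frac12$ and $G_{c\mathtt A}\ge G_{c\mathtt B}$ at all times.*

Token-level RKL obeys (2) without the term $G_{c\mathtt A}-G_{c\mathtt B}$. This term starts at zero. Since the teacher prefers $\mathtt A$, the clock of $c\mathtt A$ runs ahead of that of $c\mathtt B$, and the resulting difference in gain favors $\mathtt A$ further. The phases differ in whether this feedback settles or runs away.

### 3.2 The Profile at Every Scale

We have $\mu=H_\infty$ at $\delta=1/5$. Let $\delta_c\approx0.132$ be the unique solution of $\mu=H(\delta)$. Define $r^\circ$ and $b$ as follows.

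| Phase | Range of $\delta$ | Range of $\mu$ | $r^\circ$ | $b$ |
|---|---|---|---|---|
| Sharpening | $\delta>1/5$ | $\mu<H_\infty$ | $\delta^{s^\circ}/\big((1-\delta)^{s^\circ}+\delta^{s^\circ}\big)$ | $H(r^\circ)$ |
| Intermediate | $\delta_c<\delta\le1/5$ | $H_\infty\le\mu<H(\delta)$ | $a/\ell$ | $H(r^\circ)$ |
| Reverse | $\delta\le\delta_c$ | $\mu\ge H(\delta)$ | $\delta$ | $\mu$ |

In the first row, $s^\circ>1$ is the unique solution of $(1-\delta)^s+\delta^s=e^{-\mu s}$. Finally, let $\bar r(x)\in(0,\delta]$ solve $H(\bar r(x))=\min\{x,H(\delta)\}$.

**Theorem 1** (proof in Appendix A.2). *For every $\delta\in(0,1/2)$ and $x>0$, sequence-level OPD has the following profile at scale $x$.*

- ***Front to back.*** *If $x<b$ and $\delta>1/5$, then $f(z)=r^\circ$ for $z<x/b$, and $f(z)=\frac12$ otherwise.*
- ***Back to front.*** *If $x<b$ and $\delta<1/5$, then $f(z)=0$ for $z<1-x/b$, and $f(z)=r^\circ$ otherwise.*
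- ***All positions together.*** *If $x\ge b$, then $f\equiv\bar r(x)$.*

At $\delta=1/5$ we have $b=0$, so only the last case occurs. Token-level OPD has no such transitions.

**Proposition 1** (proof in Appendix A.3). *For every $\delta\in(0,1/2)$ and $x>0$, token-level OPD has profile $f(z)=\delta$ for $z<x/H(\delta)$, and $f(z)=\frac12$ otherwise.*

**When the reverse order holds.** For $\delta\le\delta_c$, the last $zL$ positions come to match the teacher at time $e^{(\mu z+o(1))L}$, while the earlier ones are still greedy. This is the order anticipated by Strauss et al. (2026). For $\delta>\delta_c$, no block of positions of linear length matches the teacher at any scale below $H(\delta)$. For $\delta>1/5$, the last positions are the last to change at all.

**Implicit sharpening.** For $\delta>1/5$, the probability $r^\circ$ is that of the teacher at temperature $1/s^\circ$. For example, $\delta=1/4$ gives $s^\circ\approx1.38$ and $r^\circ\approx0.18$. The student keeps this temperature for exponentially long, although it can represent the teacher exactly. The temperature falls to zero as $\delta\downarrow1/5$.

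## 4 Efficiency: How Much Faster Can Sequence-Level OPD Be?

We now compare optimization times (Section 4.1) and bound what other methods could achieve (Section 4.2).

### 4.1 Exponential Separations

For $\kappa\in(0,\mu)$, let $T_{\mathrm{obj}}(\kappa)$ be the first time at which the loss is at most $(\mu-\kappa)L$ under a given objective.

**Theorem 2** (proof in Appendix A.4). *The exponents $e_{\mathrm{obj}}(\kappa):=\lim_{L\to\infty}\frac1L\ln T_{\mathrm{obj}}(\kappa)$ exist, and the following hold.*

- ***Token-level OPD.*** *For FKL, RKL, and JS, $e_{\mathrm{tok}}(\kappa)=\kappa H(\delta)/\mu$. Also, $\pi_t(\mathtt A^L)\le(1-\delta)^L$ at all times.*
- ***Sequence-level OPD.*** *If $\delta\ge\delta_c$, then $e_{\mathrm{seq}}(\kappa)<e_{\mathrm{tok}}(\kappa)$ for every $\kappa\in(0,\mu)$. If $\delta<\delta_c$, then $e_{\mathrm{seq}}(\kappa)=\mu(\kappa-a)_+/(\mu-a)$.*
- ***Polynomial-time collapse.*** *Let $\delta<1/5$ and let $L$ be large. Under sequence-level OPD, the loss at time $L^2$ is at most $H_\infty L+O(\ln L)$. At time $L^3$, the first $L-O(\ln L)$ tokens are all $\mathtt A$ with probability at least $1-3/L^2$, and $\pi_t(\mathtt A^L)\ge L^{-O(1)}$.*

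Thus, for $\delta<1/5$ and $\kappa<a$, the gap is $L^2$ against $e^{\Omega(L)}$. The gap in Theorem 3 of Strauss et al. (2026) is at most of order $L\ln L$, and it concerns the probability of a designated set of correct outputs. Here the gap is in the divergence from the teacher itself.

The reverse order has a cost. For $\delta<\delta_c$, the exponents $e_{\mathrm{seq}}(\kappa)$ and $e_{\mathrm{tok}}(\kappa)$ tend to $\mu$ and $H(\delta)<\mu$ as $\kappa\uparrow\mu$. On the same teacher, sequence-level OPD is therefore exponentially faster at the start of training and exponentially slower at the end.

### 4.2 A Lower Bound for All Objectives

Define the *movement* of a student by $M(\theta):=\sum_{|c|<L}\min\{1,|\rho_c|\}$. Each flow above has movement $O(L^2t)$ at time $t$. A sample-based method that leaves unvisited prefixes unchanged has movement at most $L$ times its number of rollouts. This holds whatever its objective, step size, or sampling distribution.

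Let $\Gamma(x):=x\gamma(r^\circ)/b$ if $\delta>1/5$ and $x<b$, and let $\Gamma(x):=\gamma(\bar r(x))$ otherwise.

**Theorem 3** (proof in Appendix A.5). *Every student with $M(\theta)\le e^{xL}$ has loss at least $(\mu-\Gamma(x))L-O(\ln L)$. If $\delta\ge1/5$ or $x\ge b$, the loss of sequence-level OPD at time $e^{xL}$ is $(\mu-\Gamma(x))L\pm O(\ln L)$.*

For $\delta\ge1/5$, the speedup in Theorem 2 is therefore the largest possible. A sharper student visits fewer prefixes and so has fewer to learn, and the future agreement bias selects the optimal amount of sharpening. For $\delta<1/5$, we have $\Gamma(x)\to a$ as $x\downarrow0$. Hence the loss reached at time $L^2$ cannot be improved by $\Omega(L)$ with subexponential movement.

## 5 Related Work

**Analyses of sequence-level OPD.** The closest work is Strauss et al. (2026), which supplies the gradient formula, the tabular tree model, and the questions studied here. Fu et al. (2026) compare the bias and variance of sequence-level and token-level gradient estimators. We are not aware of an earlier theorem that determines the learning order of sequence-level OPD.

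**Analyses of token-level OPD.** Xie et al. (2026) find empirically that supervision on early tokens accounts for most of the benefit of OPD, which is consistent with Proposition 1. Zhang et al. (2026) analyze updates at a single prefix and measure interactions between positions.

**Sharpening and collapse.** Baghaei Potraghloo et al. (2026) deliberately distill a power of the teacher's distribution. In Theorem 1, the power arises without being specified. Dymetman (2026) argues qualitatively that autoregressive models collapse under misspecification because a single path is easy to memorize. Our student is well specified, and its collapse is transient and has an exact threshold.

**Optimization dynamics.** Sequence-level OPD is an entropy-regularized policy gradient method. Mei et al. (2020) prove global convergence for such methods under full state coverage. Li et al. (2021) and Huang et al. (2026) construct instances on which softmax policy gradient takes exponential time.

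**Growth with feedback.** The transition at $\delta=1/5$ resembles the passage from balanced growth to a single backbone in diffusion-limited aggregation on a tree (Aldous and Shields, 1988; Barlow et al., 1997). Lemma 6 adapts the idea behind Rubin's theorem on urns with feedback (Davis, 1990): one color takes over when the reciprocal weights are summable. In those models the selection probabilities are prescribed. Here they are learned and lag behind their targets, and much of our proof is devoted to controlling that lag.

## 6 Conclusion

On a teacher with independent bits, the initial per-token loss, the min-entropy, and the Shannon entropy determine the phase of sequence-level OPD. Matching the teacher in reverse order is one of three possible behaviors. In the other two, the future agreement bias gives an exponential speedup at every intermediate loss, and in the sharpening phase this speedup is optimal.

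### 6.1 Limitations and Future Work

**Scope of the model.** Our dynamics results concern exact gradient flow, two tokens, and a uniform initialization. Profiles describe averages over positions. We do not prove the phase diagram for larger vocabularies, finite step sizes, or sampled gradients.

**Parameter sharing.** The time scales are exponential because a tabular student learns each prefix separately. Whether a neural student shows similar phases remains open.

## Appendix A: Deferred Proofs

Throughout, $C$ denotes a constant that may change between occurrences. It may depend on $\delta$ and on other fixed parameters, but never on lengths or times. Bounds involving $\ln L$ assume $L\ge2$.

### A.1 Proof of Lemma 1

By Lemma 1 of Strauss et al. (2026), the derivative of $-\mathcal L_{\mathrm{seq}}$ with respect to the logit of a token $\mathtt v$ at $c$ is $\pi(c\mathtt v)\,\xi_{c\mathtt v}$, where

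$$
\xi_{c\mathtt v}:=\ln\frac{\pi_{\mathrm T}(\mathtt v|c)}{\pi(\mathtt v|c)}-K_{c\mathtt v}+K_c=\ln\frac{\pi_{\mathrm T}(\mathtt v|c)}{\pi(\mathtt v|c)}+\mu+G_{c\mathtt v}-G_c .
$$

By (1), $p_c\xi_{c\mathtt A}+r_c\xi_{c\mathtt B}=0$. Also, $\xi_{c\mathtt A}-\xi_{c\mathtt B}=D_c$. This gives (2), together with

$$
\xi_{c\mathtt A}=r_cD_c,\qquad \xi_{c\mathtt B}=-p_cD_c,\qquad |\dot\rho_c|=2\pi(c\mathtt v)\,|\xi_{c\mathtt v}| . \tag{3}
$$

The logits in the subtree of $c$ move with velocity $-\pi(c)\nabla K_c$, and $K_c$ depends only on them. In the time $\tau_c$, they therefore follow the length-$h$ flow from the uniform initialization. Keeping only the two logits at $c$ in the gradient norm,

$$
\dot G_c=\pi(c)\|\nabla K_c\|^2\ge2\pi(c)\,p_c^2\,\xi_{c\mathtt A}^2\ge0. \tag{4}
$$

In particular, $0\le G_c\le\mu h$.

Finally, $\rho_c(0)=0$ and $\dot\rho_c(0)>0$. As long as $\rho_c$ has stayed non-negative, $\tau_{c\mathtt A}\ge\tau_{c\mathtt B}$, and hence $G_{c\mathtt A}\ge G_{c\mathtt B}$. At a first return of $\rho_c$ to zero we would have $D_c\ge\ell$, so $\dot\rho_c>0$, which is impossible. ∎

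We record one more identity. Define the *weight* $w(c):=\pi_{\mathrm T}(c)e^{\mu|c|}$. Each $\mathtt A$ in $c$ contributes a factor $e^a$ to it, and each $\mathtt B$ a factor $e^{a-\ell}$. Summing the definition of $\xi$ along $c$ gives

$$
\ln\pi(c)=\ln w(c)+G_c-G-\sum_{j=1}^{|c|}\xi_{c_{\le j}} . \tag{5}
$$

### A.2 Proof of Theorem 1

The proof compares an upper bound on the gain (Lemma 2) with a lower bound (Lemma 4). For $\delta<1/5$, it also uses the fact that early positions become greedy (Lemma 8). These lemmas are proved in Appendix A.2.1.

For $r\in(0,\delta]$, define

$$
s:=\frac1\ell\ln\frac{1-r}{r}\ge1,\qquad \alpha:=1-\frac1s,\qquad \beta:=\frac1s\ln\big(e^{sa}+e^{s(a-\ell)}\big).
$$

Then $1-r=e^{s(a-\beta)}$ and $r=e^{s(a-\ell-\beta)}$, so $\mathrm{kl}(r'\|r)=-H(r')-s(a-\ell r'-\beta)$. Rearranging, for all $r'\in[0,1]$,

$$
\gamma(r')=\alpha H(r')+\beta-(1-\alpha)\,\mathrm{kl}(r'\|r). \tag{6}
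$$

Note that $\alpha=0$ when $r=\delta$. We also use the following facts.

- If $\delta\le1/5$, then $a\ge0$, so $\beta>0$ for every $r$. Since $\mu-H(\delta)=a-\ell\delta$, we have $r^\circ=\min\{\delta,a/\ell\}$ and $b=\gamma(r^\circ)$.
- If $\delta>1/5$, then $e^{sa}+e^{s(a-\ell)}$ decreases in $s$. It equals $e^\mu$ at $s=1$ and $1$ at $s=s^\circ$. Hence $\beta=0$ for $r=r^\circ$, and $\beta>0$ for $r>r^\circ$.

Let $t=e^{xL}$. By Lemma 3(i), the movement at time $t$ is at most $CL^2t$. Take $N$ and $r_l$ from Lemma 2, and write $\mathcal K:=\mathbb E\sum_{l\le N}\mathrm{kl}(r_l\|r)$. That lemma gives

$$
G(t)\le\alpha xL+\beta\,\mathbb EN-(1-\alpha)\mathcal K+C\ln L. \tag{7}
$$

By the Pinsker and Cauchy–Schwarz inequalities,

$$
\mathbb E\sum_{l\le N}|r_l-r|\le\sqrt{L\mathcal K}. \tag{8}
$$

In the other direction, apply Lemma 4 with $k=t_0=E=0$. Since $\ell r-a=H(r)-\gamma(r)$, for $n\le L$ we get

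$$
G(t)\ge n\gamma(r)-C\ln L\qquad\text{whenever }\ xL\ge n\max\{H(r),\gamma(r)\}. \tag{9}
$$

**All positions together.** Suppose $x\ge b$. If $\delta>1/5$, suppose $x>b$, since the next case covers $x=b$. Take $r=\bar r(x)$, so that $\beta>0$ and $x\ge H(r)$.

If $\delta>\delta_c$, then $r\ge r^\circ\ge a/\ell$, so $\gamma(r)\le H(r)$. Otherwise, $x\ge\mu\ge\gamma(r)$. In both cases (9) applies with $n=L$. Either $H(r)=x$ or $\alpha=0$, so (6) gives $\gamma(r)=\alpha x+\beta$. Comparing (7) with (9),

$$
\beta(L-\mathbb EN)+(1-\alpha)\mathcal K\le C\ln L .
$$

By (8), the profile is identically $r$.

**Front to back.** Suppose $\delta>1/5$ and $x\le b$. Take $r=r^\circ$ and $n=\lfloor xL/b\rfloor$. Now $\beta=0$ and $\gamma(r^\circ)=\alpha b\in(0,b)$. By (9), $G(t)\ge\alpha xL-C\ln L$. Then (7) gives $\mathcal K\le C\ln L$, and (8) gives $\mathbb E\sum_{l\le N}|r_l-r^\circ|=o(L)$.

It remains to locate $N$. By Lemma 2(i) and the uniform continuity of $\gamma$, we have $G(t)=\gamma(r^\circ)\mathbb EN+o(L)$. Hence $\mathbb EN\ge n-o(L)$. By Lemma 2(ii) and the uniform continuity of $H$, we have $\mathbb E(bN-xL)_+=o(L)$. Together these give $\mathbb E|N-n|=o(L)$. The positions after $N$ are covered by Lemma 2(i).

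**Back to front.** Suppose $\delta<1/5$ and $x<b$. Fix $\zeta\in(0,1-x/b)$, and set $n=\lfloor xL/b\rfloor$ and $h_0=\lceil(x/b+\zeta)L\rceil$.

Let $h_0\le h\le L$ and $2L^2\le\tau\le t$, and put $n_\tau=\lfloor(\ln\tau)/b\rfloor$. Apply Lemma 4 to outputs of length $h$, with $n_\tau$ in place of $n$, and with $k=h-n_\tau$, $r=r^\circ$, and $t_0=h^2$. Its hypothesis holds with $E=C\ln L$ by Lemma 8(i). Since $\ell r^\circ\le a$ and $\gamma(r^\circ)=b$,

$$
g_h(\tau)\ge\ln\tau+a\zeta L-C\ln L . \tag{10}
$$

For large $L$, the right side is at least $(1+\frac{a\zeta}{2x})\ln\tau$. Lemma 5 covers $1\le\tau\le2L^2$. Hence the hypothesis of Lemma 8(ii) holds. The first $L-h_0$ tokens are therefore all $\mathtt A$ with probability $1-o(1)$, and the clock of $\mathtt A^{L-h_0}$ lies in $[t/2,t]$.

By Lemma 1, the subtree below $\mathtt A^{L-h_0}$ is a length-$h_0$ student trained for a time in $[t/2,t]$. Its gain is at least $nb-C\ln L$ by (10). Apply (7) to this student with $r=r^\circ$, so that now $N\le h_0$. Either $b=H(r^\circ)$ or $\alpha=0$, so (6) gives $b=\alpha b+\beta$. We obtain

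$$
(1-\alpha)\mathcal K\le\beta(\mathbb EN-n)+C\ln L .
$$

Since $\beta>0$, it follows that $\mathbb E(h_0-N)\le\zeta L+C\ln L$ and $\mathcal K\le C(\zeta L+\ln L)$. By (8), the average deviation from the claimed profile is at most $C\sqrt\zeta+o(1)$, with $C$ independent of $\zeta$. Let $\zeta\downarrow0$. ∎

#### A.2.1 Auxiliary Lemmas

The first lemma applies to any student. It bounds the entropy of the part of the output that is generated at trained prefixes.

**Lemma 2.** *Suppose $M(\theta)\le M$, where $M\ge1$. Sample $y\sim\pi$ and write $r_l:=\pi(\mathtt B|y_{<l})$. There is a stopping time $N\le L$ with the following properties.*

*(i) $\sum_{l>N}|r_l-\frac12|\le\frac14$.*

*(ii) The variable $X:=\sum_{l\le N}H(r_l)-\ln(1+LM)$ satisfies $\mathbb EX\le0$ and $\mathbb EX_+\le1+\sqrt{2L}$.*

*(iii) For every $r\in(0,\delta]$, with $\alpha$ and $\beta$ as in (6),*

$$
G\le\alpha\ln M+\beta\,\mathbb EN-(1-\alpha)\,\mathbb E\sum_{l\le N}\mathrm{kl}(r_l\|r)+C\ln L .
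$$

*Proof.* Call a prefix *active* if the sum of $\min\{1,|\rho_{c}|\}$ over its subtree, including itself, is at least $1$. Leaves are inactive. Let $N$ be the first $l\ge0$ for which $y_{\le l}$ is inactive. The values $|\rho_c|$ along the rest of the path sum to less than $1$, and $|r_c-\frac12|\le|\rho_c|/4$. This gives (i).

At most $M$ prefixes of each length are active, so $y_{\le N}$ takes at most $1+LM$ values. Its entropy is $\mathbb E\sum_{l\le N}H(r_l)$, whence $\mathbb EX\le0$. By a union bound, $-\ln\pi(y_{\le N})$ exceeds $\ln(1+LM)+z$ with probability at most $e^{-z}$. Its difference from $\sum_{l\le N}H(r_l)$ is a stopped martingale whose increments have conditional variance at most $2$. This proves (ii).

By (1), $G=\mathbb E\sum_{l\le L}\gamma(r_l)$. Since $\gamma(\frac12)=0$ and $\gamma$ is Lipschitz on $[\frac14,\frac34]$, the terms with $l>N$ contribute $O(1)$. Applying (6) and (ii) to the other terms gives (iii). ∎

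The remaining lemmas concern sequence-level OPD. We call $\ell+G_{c\mathtt A}-G_{c\mathtt B}$ the *target* of $\rho_c$. By Lemma 1, it is at least $\ell$.

**Lemma 3.** *The following hold for every prefix $c$ with $|c|<L$.*

*(i) $-G_{c\mathtt B}\le D_c\le\ell+G_{c\mathtt A}$ and $\int_0^\infty|\dot\rho_c|\,dt\le\ell+2\mu L$. Moreover, $M(\theta(t))\le CL^2t$.*

*(ii) If the target is at least $Y\ge0$ while $\tau_{c\mathtt B}$ increases by $m$, then $\rho_c\ge(1-e^{-m})Y$ at the end of that interval.*

*(iii) $g_h(t)\le Ct$ for all $h$ and $t$.*

*Proof.* (i) With $\nu:=2\pi(c)p_cr_c$, we have $\dot D_c=-\nu D_c+\dot G_{c\mathtt A}-\dot G_{c\mathtt B}$. Thus

$$
D_c(t)=\ell\,e^{-\int_0^t\nu}+\int_0^te^{-\int_{t'}^t\nu}\big(\dot G_{c\mathtt A}-\dot G_{c\mathtt B}\big)(t')\,dt' .
$$

Both gains are non-decreasing, which gives the bounds on $D_c$. Next, $|\dot\rho_c|=\nu|D_c|$ and $\int_{t'}^\infty\nu(t)e^{-\int_{t'}^t\nu}dt\le1$, which give the integral bound. Lastly, $|\dot\rho_c|\le\pi(c)(\ell+\mu L)/2$ and $\sum_{|c|<L}\pi(c)=L$.

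(ii) As a function of $v=\tau_{c\mathtt B}$, we have $d\rho_c/dv=2p_cD_c\ge Y-\rho_c$ whenever $\rho_c\le Y$. Since $\rho_c\ge0$ at the start, the claim follows.

(iii) We prove $g_h(t)\le C_1t$ by induction on $h$, starting from $g_0=0$. Consider the root for length $h+1$, and write $\rho$, $r$, and $v=\tau_{\mathtt B}$ for its quantities. By (1) and Lemma 1,

$$
g_{h+1}(t)\le\gamma(r)+g_h(t-v)\le C_1t+\gamma(r)-C_1v .
$$

It suffices to show $\gamma(r)\le C_1v$. Put $t_1=4\mu/C_1$. For $t\le t_1$, the induction hypothesis gives $D_\emptyset\le\ell+4\mu$, so $\rho\le(\ell+4\mu)t/2$. If $C_1$ is large, this is at most $1$, so $r\ge\frac14$ and $v\ge t/4$. By concavity, $\gamma(r)\le\ell(\frac12-r)\le\ell\rho/4$, which is at most $C_1t/4\le C_1v$ for large $C_1$. For $t\ge t_1$, we have $\gamma(r)\le\mu=C_1t_1/4\le C_1v$. ∎

The next lemma is the main lower bound on the gain. Each logit has small total variation, so a path of large weight cannot be undersampled for long.

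**Lemma 4.** *Let $k,n\ge0$ be integers with $k+n\le L$, and let $r\in[0,\frac12]$ and $E\ge0$. Suppose that $G_{\mathtt A^j}(t_0)\ge a(k-j)-E$ for all $j<k$. Then, for $t>t_0$,*

$$
G(t)\ge ak+\min\big\{n\gamma(r),\ \ln(t-t_0)-n(\ell r-a)_+-E\big\}-C\ln L .
$$

*Proof.* Let $\mathcal S$ be the set of words of length $n$ with $\lfloor rn\rfloor$ copies of $\mathtt B$ in which, for each $j$, the first $j$ tokens contain at most $rj$ copies of $\mathtt B$. For $n\ge1$, every word with $\lfloor rn\rfloor$ copies of $\mathtt B$ has a cyclic shift in $\mathcal S$: start just after a maximum of its centered partial sums. This is the cycle argument of Dvoretzky and Motzkin (1947). Hence $\ln|\mathcal S|\ge nH(r)-C\ln L$, which also holds for $n=0$.

Fix $c=\mathtt A^kd$ with $d\in\mathcal S$, and put $\omega:=\exp(ak-n(\ell r-a)_+-E)$. Every prefix $c'$ of $c$ of length at least $k$ has $w(c')\ge\omega$. From time $t_0$ on, every prefix $c'$ of $c$ has $w(c')e^{G_{c'}}\ge\omega$, using the hypothesis for those shorter than $k$.

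Call a time in $[t_0,t]$ *bad* if $\xi_{c_{\le j}}>1/L$ for some $j$. At a bad time, take the smallest such $j$ and let $c'=c_{<j}$. The earlier values of $\xi$ sum to at most $1$, and the current gain is at most $G(t)$.

- If $c_j=\mathtt A$, then (5) at $c'$ and $p_{c'}\ge\frac12$ give $\pi(c'\mathtt A)\ge\frac12\omega e^{-G(t)-1}$.
- If $c_j=\mathtt B$, then $j>k$. By (3) and Lemma 3(i), $\xi_{c'\mathtt B}\le G_{c'\mathtt B}$. So (5) at $c'\mathtt B$ gives $\pi(c'\mathtt B)\ge\omega e^{-G(t)-1}$.

In both cases, (3) yields $|\dot\rho_{c'}|\ge\omega e^{-G(t)-1}/L$. Summing the integral bound of Lemma 3(i) over the prefixes of $c$, the bad times have measure at most $CL^3e^{G(t)}/\omega$.

If this quantity is at least $(t-t_0)/2$, the claim holds with the second term of the minimum. Otherwise, for every such $c$, at least half of $[t_0,t]$ is not bad. At those times, (5) gives $\pi(c)\ge w(c)e^{-G(t)-1}$. These prefixes all have the same length, so their probabilities sum to at most $1$. Averaging over time,

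$$
2e^{G(t)+1}\ge\sum_{d\in\mathcal S}w(\mathtt A^kd)\ge|\mathcal S|\,e^{ak+n(a-\ell r)} .
$$

This is the claim with the first term of the minimum. ∎

In the rest of this subsection, $\delta<1/5$, so that $a>0$ and $e^\ell>4$. We first show that the gain grows faster than $\ln t$.

**Lemma 5.** *There is $\varepsilon_0\in(0,1]$ such that $g_h(t)\ge\min\{ah-1,\ (1+\varepsilon_0)\ln t-C\}$ for all $h$ and all $t\ge1$.*

*Proof.* Work with outputs of length $h$, and suppose $g:=g_h(t)<ah-1$. Then $n:=\lfloor(g+1)/a\rfloor+1\le h$. At every time up to $t$, (5) gives $\sum_{j=1}^n\xi_{\mathtt A^j}\ge an-g>1$. So there is a smallest $j\in\{0,\dots,n-1\}$ with $\xi_{\mathtt A^{j+1}}>1/n$. For this $j$, (5) gives

$$
\ln\pi(\mathtt A^j)\ge aj+G_{\mathtt A^j}-g-1 .
$$

In particular, $G_{\mathtt A^j}\le g+1$. We also have $\ln\pi(\mathtt A^j)\ge-j\ln2$. Combining the two lower bounds with weights $\sigma:=\ln2/(a+\ln2)<1$ and $1-\sigma$ yields $\pi(\mathtt A^j)\ge e^{-\sigma(g+1)}$. By (4),

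$$
\dot G_{\mathtt A^j}\ge\frac{e^{-\sigma(g+1)}}{2n^2}.
$$

Since $G_{\mathtt A^j}$ is non-decreasing, it can grow at this rate while being at most $g+1$ for a total time of at most $2n^2(g+1)e^{\sigma(g+1)}$. Summing over $j$ gives $t\le C(g+1)^4e^{\sigma g}$. The claim follows for any $\varepsilon_0$ with $(1+\varepsilon_0)\sigma<1$. ∎

The next lemma is a deterministic, delayed counterpart of Rubin's theorem. In its application, $U_j$ and $j$ are the rescaled clocks of two siblings.

**Lemma 6.** *Let $\varepsilon\in(0,1]$ and $K_0\ge1$. Let $F:[1,\infty)\to[0,\infty)$ be non-decreasing, with $(1+\varepsilon)\ln z-K_0\le F(z)\le K_0z$. Suppose that, for all $j\ge6$,*

$$
U_j\ge3j,\qquad U_{j+1}\ge U_j+\tfrac32e^{F(U_j)-F(j+1)} .
$$

*Then $\ln\ln U_j\ge j/C$ for all $j\ge C$, where $C$ depends only on $\varepsilon$ and $K_0$.*

*Proof.* All constants in this proof depend only on $\varepsilon$ and $K_0$. The recursion implies

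$$
\ln U_{i+1}\ge F(U_i)-F(i+1). \tag{11}
$$

Let $K:=4K_0/\varepsilon$, and fix $J\ge8$ such that $(1+\varepsilon/2)^{i/2}\ge K_0(i+1)+1$ for all $i\ge J$. Call $j\ge J$ a *trigger* if $F(U_j)\ge K(F(2j)+1)$.

*Part I: a trigger causes doubly exponential growth.* If $F(U_i)\ge K(F(i+1)+1)$, then (11) gives

$$
F(U_{i+1})\ge(1+\varepsilon)\big(F(U_i)-F(i+1)\big)-K_0\ge(1+\varepsilon/2)F(U_i).
$$

Let $j$ be a trigger. By induction, for all $i\ge j$,

$$
F(U_i)\ge(1+\varepsilon/2)^{i-j}F(U_j)\ge K(F(i+1)+1).
$$

The second inequality holds by monotonicity of $F$ when $i<2j$, and by the choice of $J$ when $i\ge2j$. Then (11) gives $\ln U_{i+1}\ge F(U_i)/2\ge(1+\varepsilon/2)^{i-j}$.

It therefore suffices to find a trigger in $[J,J^*]$ for some constant $J^*$. Suppose that there is none. The constants below do not depend on $J^*$.

*Part II: without a trigger, $F$ grows slowly.* Let $3\le z\le3J^*$, and let $j$ be the first index at least $J$ with $U_j\ge z$. Then $j\le J^*$ and $j\le\max\{J,z\}$. For $J\le i\le j-2$, (11) gives $F(3i)\le F(i+1)+\ln z$.

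Given an integer $n\in[3J,2j]$, the index $i=\lceil n/3\rceil$ lies in this range and satisfies $i+1\le2n/3$. Iterating from $n=2j$,

$$
F(2j)\le3K_0J+\log_{3/2}(2j)\cdot\ln z\le C\ln^2z .
$$

Since $j$ is not a trigger, $F(z)\le F(U_j)\le C\ln^2z$. Using the absence of triggers once more,

$$
F(U_n)\le K(F(2n)+1)\le C\ln^2n\qquad\text{for }J\le n\le J^*. \tag{12}
$$

*Part III: a contradiction.* Call $i$ *smooth* if $F(U_{i+1})-F(U_i)\le0.1$. By (12), there is a constant $n_0\ge J$ such that, for $n_0\le n\le J^*$, at most $n/10$ indices in $[J,n)$ are not smooth. Take $J^*\ge3n_0$, and list the smooth indices in $[n_0,J^*)$ as $i_1<\dots<i_q$. Then

$$
i_k+1\le(n_0+k)/0.9,\qquad q\ge0.9J^*-n_0 .
$$

Let $I(z):=\int_z^\infty e^{-F}$, which is at most $e^{K_0}z^{-\varepsilon}/\varepsilon$. For smooth $i$, the recursion gives

$$
\int_{U_i}^{U_{i+1}}e^{-F}\ge\tfrac32e^{-0.1}e^{-F(i+1)}\ge\tfrac43e^{-F(i+1)} .
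$$

For $i=i_1,\dots,i_q$, these intervals do not overlap and lie in $[3n_0,\infty)$. Since $e^{-F}$ is non-increasing,

$$
I(3n_0)\ge\frac43\sum_{k=1}^qe^{-F((n_0+k)/0.9)}\ge\frac65\int_{(n_0+1)/0.9}^{(n_0+q+1)/0.9}e^{-F}\ge\frac65\big(I(3n_0)-I(J^*)\big).
$$

Thus $I(J^*)\ge I(3n_0)/6\ge e^{-K_0(3n_0+1)}/6$. This contradicts the upper bound on $I$ once $J^*$ is a large enough constant. ∎

Consequently, the clock of the less likely child nearly stops.

**Lemma 7.** *Fix $\varepsilon\in(0,1]$ and $C_0>0$. Let $T\ge16$, and suppose that $g_h(\tau)\ge(1+\varepsilon)\ln\tau-C_0$ for $1\le\tau\le T$. Then every prefix $c$ of height $h+1$ satisfies $\tau_{c\mathtt B}(T)\le C\ln\ln T$.*

*Proof.* View $u=\tau_{c\mathtt A}$ as a function of $v=\tau_{c\mathtt B}\in[0,V]$, where $V:=\tau_{c\mathtt B}(T)$. Then $u'(v)=e^{\rho_c}$, and both $u$ and $v$ are at most $T$. Choose $m\ge2$ such that $\lambda:=1-e^{-m}$ satisfies $\lambda(1+\varepsilon)\ge1+\varepsilon/2$. Since $e^\ell>4$, we have $e^{\lambda\ell}>3.3$.

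By Lemma 3(ii), $u'(v)\ge3.3$ for $v\ge m$. Hence $u(v)\ge3v$ for $v\ge11m$.

Put $v_j:=2mj$, and suppose $v_{j+1}\le V$. On $[v_j,v_{j+1}]$, the target is at least $\ell+(g_h(u(v_j))-g_h(v_{j+1}))_+$. By Lemma 3(ii), $\rho_c$ is at least $\lambda$ times this value on the second half of the interval. Therefore

$$
u(v_{j+1})-u(v_j)\ge3m\exp\big(\lambda g_h(u(v_j))-\lambda g_h(v_{j+1})\big).
$$

Define $F(z):=\lambda\max\{g_h(2mz),\ (1+\varepsilon)\ln(2mz)-C_0\}$. It equals $\lambda g_h(2mz)$ when $2mz\le T$. By Lemma 3(iii), it satisfies the assumptions of Lemma 6, with $\varepsilon/2$ in place of $\varepsilon$ and a constant $K_0$ independent of $h$ and $T$. Define

$$
U_6:=18,\qquad U_{j+1}:=\max\big\{3(j+1),\ U_j+\tfrac32e^{F(U_j)-F(j+1)}\big\}.
$$

By induction and the monotonicity of $g_h$, we have $2mU_j\le u(v_j)\le T$ whenever $j\ge6$ and $v_j\le V$. Lemma 6 now gives $\lfloor V/(2m)\rfloor\le C\ln\ln T$. ∎

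The last lemma applies this bound along the greedy path.

**Lemma 8.** *(i) For $t\ge L^2$ and $0\le j\le L$, we have $G_{\mathtt A^j}(t)\ge a(L-j)-C\ln L$.*

*(ii) Fix $\varepsilon\in(0,1]$ and $C_0>0$. There is $C_2$ such that the following holds for large $L$. Let $L^3\le t\le e^{C_0L}$, and let $h_0\in[C_2\ln L,L]$ be an integer. Suppose that $g_h(\tau)\ge(1+\varepsilon)\ln\tau-C_0$ for all $h_0\le h\le L$ and $1\le\tau\le t$. Then*

$$
\pi_t(\mathtt A^{L-h_0})\ge1-3/L^2,\qquad\tau_{\mathtt A^{L-h_0}}(t)\ge t/2 .
$$

*Proof.* (i) We may assume that $L$ is large and $t=L^2$. By Lemma 5, there is a constant $C_3$ such that Lemma 7 applies with $T=L^2$ for all $h\ge C_3\ln L$. Put $k:=L-\lceil C_3\ln L\rceil$. Since $\tau_{\mathtt A^{i+1}}=\tau_{\mathtt A^i}-\tau_{\mathtt A^i\mathtt B}$,

$$
\tau_{\mathtt A^i\mathtt B}(t)\le C\ln L\quad(i<k),\qquad\tau_{\mathtt A^i}(t)\ge t-CL\ln L\quad(i\le k). \tag{13}
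$$

The concave function $\gamma$ is non-negative on $[0,\frac12]$, because $\gamma(0)=a$ and $\gamma(\frac12)=0$. So, for $j<k$, unrolling (1) and dropping terms gives, at all times,

$$
G_{\mathtt A^j}\ge\sum_{i=j}^{k-1}\pi(\mathtt A^i)\gamma(r_{\mathtt A^i})\ge\sum_{i=j}^{k-1}\big(a\,\pi(\mathtt A^i)-\ell\,\pi(\mathtt A^i\mathtt B)\big).
$$

Average over $[0,t]$, and use (13) and the monotonicity of the gain. This gives $G_{\mathtt A^j}(t)\ge a(k-j)-C\ln L$, as required. For $j\ge k$, the claim follows from $G_{\mathtt A^j}\ge0$.

(ii) By Lemma 7, (13) holds for the present $t$ with $k=L-h_0$. This proves the bound on the clock.

Fix $i<k$. Throughout $[L^2,t]$, part (i) gives $G_{\mathtt A^{i+1}}\ge ah_0-C\ln L$. Meanwhile, (13) and Lemma 3(iii) give $G_{\mathtt A^i\mathtt B}\le C\ln L$. If $C_2$ is large, the target at $\mathtt A^i$ is therefore at least $3\ln L+1$. Whenever $\rho_{\mathtt A^i}\le3\ln L$ in this interval, (2) gives

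$$
\frac{d}{dt}e^{\rho_{\mathtt A^i}}=2\pi(\mathtt A^i)\,p_{\mathtt A^i}^2\,D_{\mathtt A^i}\ge\tfrac12\pi(\mathtt A^i).
$$

Hence, at time $t$,

$$
e^{\rho_{\mathtt A^i}}\ge\min\big\{L^3,\ \tfrac12(t-L^2-CL\ln L)\big\}\ge L^3/3 .
$$

So $r_{\mathtt A^i}\le3/L^3$, and a union bound over $i$ finishes the proof. ∎

### A.3 Proof of Proposition 1

Differentiating the token-level objective gives

$$
\dot\rho_c=2\pi(c)\,p_cr_c\Big[\psi\Big(\frac{1-\delta}{p_c}\Big)-\psi\Big(\frac{\delta}{r_c}\Big)\Big],
$$

where $\psi(z)$ is $z$ for FKL, $\ln z$ for RKL, and $\frac12\ln(1+z)$ for JS. The bracket is a smooth function of $\rho_c$ that is positive on $[0,\ell)$ and zero at $\ell$. Hence $r_c=R(\tau_c)$ for a single function $R$ that decreases from $\frac12$ to $\delta$. The movement at time $t$ is at most $CLt$.

**Late positions.** Let $t=e^{xL}$. Since $H(r_l)\ge H(\delta)$, Lemma 2(ii) gives $\mathbb E(N-xL/H(\delta))_+=o(L)$. By Lemma 2(i), the profile is $\frac12$ beyond $x/H(\delta)$.

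**Early positions.** Fix $\zeta\in(0,\min\{x,\frac18\})$, and choose $T_0>0$ with $R(T_0)\le\delta+\zeta$. If $\tau_c\ge T_0/\zeta$, then $r_c\in[\delta,\delta+\zeta]$ and

$$
\tau_{c\mathtt B}\ge\delta\tau_c,\qquad\tau_{c\mathtt A}\ge(1-\delta-\zeta)(\tau_c-T_0)\ge(1-\delta-2\zeta)\tau_c .
$$

Follow a sampled output until the clock of its prefix falls below $T_0/\zeta$. The logarithm of the clock starts at $xL$. Each token lowers it by a bounded amount whose conditional mean is at most $H(\delta)+C\zeta$. By Chebyshev's inequality for the stopped martingale, with probability $1-o(1)$ the clock stays above $T_0/\zeta$ for the first

$$
\min\Big\{L,\ \frac{(x-\zeta)L}{H(\delta)+C\zeta}\Big\}
$$

tokens. At these positions, $|r_l-\delta|\le\zeta$. Let $\zeta\downarrow0$. ∎

### A.4 Proof of Theorem 2

**Token-level OPD.** By Proposition 1, the gain at time $e^{xL}$ is $\mu L\min\{1,x/H(\delta)\}+o(L)$. At every earlier time, Lemma 2(i)–(ii) and $H(r_l)\ge H(\delta)$ give

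$$
G\le\mu\,\mathbb EN+C\le\mu xL/H(\delta)+C\ln L .
$$

These two facts determine $e_{\mathrm{tok}}$. The bound on $\pi_t(\mathtt A^L)$ follows from $r_c\ge\delta$.

**Sequence-level OPD.** By Theorem 1, $G(e^{xL})/L$ converges to

$$
\Phi(x):=\begin{cases}x\gamma(r^\circ)/b,&x<b,\ \delta>1/5,\\ x+a(1-x/b),&x<b,\ \delta<1/5,\\ \gamma(\bar r(x)),&x\ge b.\end{cases}
$$

Since $\gamma$ is strictly increasing on $[0,\delta]$, the function $\Phi$ increases continuously and strictly from $a_+$ until it reaches $\mu$. The gain is monotone in time, and $T_{\mathrm{seq}}(\kappa)\ge\kappa L/C$ by Lemma 3(iii). Therefore $e_{\mathrm{seq}}(\kappa)=\inf\{x>0:\Phi(x)\ge\kappa\}$. For $\delta<\delta_c$ we have $b=\mu$, which gives the stated formula.

For $\delta\ge\delta_c$, it suffices to show that $\Phi(x)>\mu x/H(\delta)$ for $0<x<H(\delta)$. In the middle case above, $\Phi(x)>x\ge\mu x/H(\delta)$. In the other two cases, $\Phi(x)/x=\gamma(r)/H(r)$ for some $r\in(0,\delta)$ with $\beta\ge0$. Applying (6) at $r'=\delta$ and at $r'=r$,

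$$
\frac{\mu}{H(\delta)}<\alpha+\frac{\beta}{H(\delta)}\le\alpha+\frac{\beta}{H(r)}=\frac{\gamma(r)}{H(r)} .
$$

**Polynomial-time collapse.** Lemma 8(i) with $j=0$ bounds the loss at time $L^2$ by $(\mu-a)L+C\ln L=H_\infty L+C\ln L$. By Lemma 5, the hypothesis of Lemma 8(ii) holds with $t=L^3$ and some $h_0=O(\ln L)$. This gives the claim about the first $L-h_0$ tokens. Each remaining token is $\mathtt A$ with conditional probability at least $\frac12$, so

$$
\pi_t(\mathtt A^L)\ge(1-3/L^2)\,2^{-h_0}=L^{-O(1)} .
$$

∎

### A.5 Proof of Theorem 3

Take $r=r^\circ$ if $\delta>1/5$ and $x<b$, and take $r=\bar r(x)$ otherwise. In both cases $\beta\ge0$, and (6) gives $\alpha x+\beta=\Gamma(x)$. Lemma 2(iii) with $M=e^{xL}$ then yields

$$
G\le\alpha xL+\beta L+C\ln L=\Gamma(x)L+C\ln L ,
$$

which is the lower bound on the loss.

Sequence-level OPD has movement at most $CL^2e^{xL}$ at time $e^{xL}$, so it obeys the same bound with a larger constant. If $\delta\ge1/5$ or $x\ge b$, the first two cases in the proof of Theorem 1 show that $G(e^{xL})\ge\Gamma(x)L-C\ln L$. ∎
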